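# Positive Statistical Queries Are as Powerful as Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis proved that a class learnable from statistical queries is learnable from positive and unlabeled statistical queries if the weight of the target can be estimated. Denis, Gilleron and Letouzey replaced this hypothesis by a known lower bound on the weight, at the price of about $1/\tau$ runs of a learner of tolerance $\tau$. We show that no hypothesis is needed, so the two models learn the same classes. We also show that $O(\log(1/\tau))$ runs suffice. A learner that asks $q$ queries of tolerance $\tau$ can be simulated with $O(q^2\log^5(q/\tau))$ positive and unlabeled queries of tolerance $\tau/160$, in time polynomial in its own running time and in $\log(1/\tau)$. Both results fail for learners that work under one fixed distribution.

## 1 Introduction

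Suppose that a learner can obtain statistics about a whole population, and about the members that have a property $f$, but not about the members that lack it. This is the model of positive statistical queries ([Den98]). One number separates it from the statistical query model ([Kea93]): the *weight* $\mu(f)$ of the target under the underlying distribution $\mu$. Once the weight is known, every labeled statistic is a linear combination of positive and unlabeled ones.

Theorem 1 of [Den98] accordingly states that a class learnable from statistical queries remains learnable in the positive model, provided that the weights of its concepts can be estimated there. That paper gives estimators for $k$-DNF and $k$-decision lists, and leaves open whether the two models differ.

The strongest general result we know is due to Denis, Gilleron and Letouzey ([LDG00], [DGL05]). They try every value of the weight on a grid, as Kearns does for an unknown noise rate, and select one of the resulting hypotheses. They need a lower bound $\gamma$ on the weight, and their running time grows polynomially with $1/\gamma$. Moreover, a learner with $q$ queries of tolerance $\tau$ is run $\Theta(1/\tau)$ times, which costs $\Theta(q/\tau)$ queries. A lower bound on the weight is also assumed by the efficient algorithms of [LMZ26], which allow imperfect unlabeled data. The bounds of [LLYL02] and [MB25] need no such assumption, but they concern sample size and give no efficient algorithm.

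We remove the assumption on the weight, and we reduce the dependence on $1/\tau$ exponentially. In section 3 we see that neither is possible if the given learner works only under $\mu$. We must therefore run it under other distributions.

In section 4 we prove that the two models are equivalent. This step is short: it combines the grid of [DGL05] with a mixture used in [Den98] for another purpose.

Section 5 contains the main theorem, which replaces the grid by $O(\log(1/\tau))$ guesses and loses only a constant factor in the tolerance. The difficulty is that an unsuccessful run does not reveal whether its guess was too large or too small. Our search may in fact discard the true weight. We arrange that whenever it does, the answers just given to the learner were valid for another distribution, under which a good hypothesis is also good for $\mu$. The same method estimates the weight to accuracy $\alpha$ from one run of any weak learner, with a number of queries polylogarithmic in $1/\alpha$.

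The test that guides the search uses known techniques. It looks for a predictor that is multicalibrated ([HKRR18]) for a few weight functions, as in [GKSZ22]. Predictions are chosen by defensive forecasting ([VTS05]), and they are combined by the "ellipsoid against hope" argument of [PR08]. Defensive forecasting and the ellipsoid method also appear together in [FP26], for online generation. The conclusion of the test resembles a dense model theorem ([RTTV08]). The additional requirement here is that the model be supported on the unknown set of negative examples.

## 2 Preliminaries

Let $X_n=\{0,1\}^n$. We identify a concept $f$ with its set of positive examples, and write $\bar f$ for the complement. Measures are nonnegative. For a measure $M$ and a function $\varphi$, we put $M(\varphi)=\sum_x M(x)\varphi(x)$. The target has weight $\mu(f)>0$, and $\mu_f$ is $\mu$ conditioned on $f$.

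**Definition 1.** *A query of tolerance $\tau$ is of one of three kinds.*

- *A **labeled query** is a map $\chi:X_n\times\{0,1\}\to\{0,1\}$. Its value is $\sum_x\mu(x)\chi(x,f(x))$. We write $\chi^b(x)=\chi(x,b)$.*
- *A **positive query** is a map $\varphi:X_n\to\{0,1\}$. Its value is $\mu_f(\varphi)$.*
- *An **unlabeled query** is a map $\varphi:X_n\to\{0,1\}$. Its value is $\mu(\varphi)$.*

*An answer is **valid** if it is within $\tau$ of the value.*

These are the oracles $STAT(f,\mu)$, $STAT(f,\mu_f)$ and $STAT(1,\mu)$ of [Den98].

**Definition 2.** *An **$(\epsilon,q,\tau)$-learner** for a class $\mathcal C$ asks at most $q$ labeled queries of tolerance at least $\tau$. For every $f\in\mathcal C$, every $\mu$ and every sequence of valid answers, it outputs $h$ with $\mu(f\Delta h)\le\epsilon$. A **positive $(\epsilon,q,\tau)$-learner** does the same with positive and unlabeled queries.*

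*$Q$ (resp. $POSQ$) is the set of classes that have a learner (resp. a positive learner) with hypotheses in the class, and with $q$, $1/\tau$ and the running time polynomial in $n$, $size(f)$ and $1/\epsilon$.*

As in [Den98], learners have no probability of failure, so we take them to be deterministic. As in [KV94], they receive $n$, $\epsilon$ and a bound on $size(f)$. The bounds $q\ge1$ and $\tau$, and a bound $T\ge q$ on the running time, are therefore known. Queries are circuits, and hypotheses can be evaluated in polynomial time. The empty hypothesis is always admitted, as in the proof of $POSQ\subseteq Q$ in [Den98]. A malformed output is read as the empty hypothesis.

**Lemma 1.** *Let $\psi:X_n\to[0,1]$ be rational-valued and efficiently computable, and let $0<\eta\le1/2$. Then $\mu(\psi)$ and $\mu_f(\psi)$ can be estimated within $\eta/2$ with $O(\log(1/\eta))$ queries of tolerance $\eta/4$.*

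*Proof.* Let $B=\lceil\log_2(4/\eta)\rceil$. Binary expansion gives Boolean functions $\psi_1,\dots,\psi_B$ with $|\psi-\sum_j2^{-j}\psi_j|\le\eta/4$. Query each $\psi_j$ and combine the answers. □

We use the following result of Vaidya ([Vai96]; see also Table 1 of [JLSW20]).

**Fact (cutting planes).** *There is a deterministic algorithm that receives $0<\rho\le1/2$ and a separation oracle for a convex set $W\subseteq[-1,1]^d$. It either submits a point of $W$ to the oracle, or correctly reports that $W$ contains no Euclidean ball of radius $\rho$. It makes $O(d\log(d/\rho))$ oracle calls, and runs in time polynomial in $d$, $\log(1/\rho)$ and the length of the oracle's answers.*

## 3 Can the weight be ignored under a fixed distribution?

The simulations of [Den98] and [DGL05] need the given learner to be correct only under $\mu$. For simulations of this kind, some hypothesis on the weight is unavoidable.

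*Example 1.* Let $n$ be even and let $u$ be the uniform distribution. Consider the two constant concepts together with the affine subspaces of $\mathbb F_2^n$ of dimension $n/2$.

Under $u$, this class is learnable from labeled queries. If $\epsilon\ge2^{-n/2}$, one query finds a constant hypothesis that is good enough. Otherwise $2^n<\epsilon^{-2}$, and we can read every label with tolerance $2^{-n}/3$.

Now answer each query $\varphi$ of a positive learner by $u(\varphi)$. This is valid for the target $\mathbf 1$. Let $V$ be a random subspace in the class. Two random distinct points of $V$ form a uniform pair of distinct points of $X_n$. Hence $u_V(\varphi)$ has mean $u(\varphi)$ and variance at most $2^{-n/2}$. If $q<\tau^22^{n/2}$, Chebyshev's inequality shows that all the answers are valid for some $V$ too. Since $u(V\Delta\mathbf 1)\ge1/2$, the learner has error at least $1/4$ on one of these two targets.

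Even with weights bounded away from $0$ and $1$, the cost of the grid is unavoidable under a fixed distribution.

**Proposition 1.** *Let $K\ge2$ and $m\ge\log_2K$ be integers, and let $\tau=1/(20K)$. There are a class and a distribution $\mu$, with all weights in $[1/4,3/4]$, such that under $\mu$:*

1. *$4m$ labeled queries of tolerance $\tau$ identify the target;*
2. *for every $c\in(0,1]$, reaching error $1/6$ takes at least $c^2m/(8000\tau)$ positive and unlabeled queries of tolerance $c\tau$.*

*Proof.* Take $n=mK^3$ variables, divided into $K$ groups, each made of $m$ blocks of size $K^2$. Under $\mu$ the variables are independent, and those of group $j\in\{1,\dots,K\}$ have mean $p_j=1/4+j/(2K)$. The concepts are the variables.

1\. One query for the weight determines the group $j$ of the target. Let $B$ be a set of $b\le K^2$ variables of this group. Put $S=\sum_{i\in B}(x_i-p_j)$, and let $\varphi$ be the indicator of $S>0$. The query $\chi(x,y)=y\varphi(x)$ has value $p_j\mu(\varphi)+\mathrm{Cov}(f,\varphi)$, and the first term is known. The covariance is $0$ if $f\notin B$. By symmetry it is $E|S|/(2b)$ if $f\in B$.

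Let $\kappa=p_j(1-p_j)\ge3/16$. We have $ES^2=b\kappa$ and
$$ES^4=b\kappa(1-3\kappa)+3b(b-1)\kappa^2\le3b^2\kappa^2 .$$
Hölder's inequality gives $E|S|\ge(ES^2)^{3/2}/(ES^4)^{1/2}\ge\sqrt b/4$. So the covariance is at least $1/(8K)>2\tau$ when $f\in B$, and one query decides whether $f\in B$. We find the block with $m$ queries, and then the variable with $\lceil2\log_2K\rceil\le2m$ queries.

2\. Answer every query $\varphi$ by $\mu(\varphi)$. Let $\pi_i$ be the mean of $x_i$. The functions $e_i=(x_i-\pi_i)/\sqrt{\pi_i(1-\pi_i)}$ are orthonormal and centered. By Bessel's inequality,
$$\sum_i\big(\mu_{x_i}(\varphi)-\mu(\varphi)\big)^2=\sum_i\frac{1-\pi_i}{\pi_i}\,\mu(e_i\varphi)^2\le3\,\mathrm{Var}(\varphi)\le\frac34 .$$
Each answer is thus invalid for at most $3/(4c^2\tau^2)$ targets. Two distinct variables disagree with probability at least $3/8$, so no hypothesis has error at most $1/6$ for both. The learner must therefore exclude $n-1$ targets. This takes at least $\frac43c^2\tau^2(n-1)\ge c^2\tau^2n=c^2m/(8000\tau)$ queries. □

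With $m=\lceil\log_2K\rceil$, we get $O(\log(1/\tau))$ queries in one model against $\Omega(1/\tau)$ in the other. Theorem 1 will exclude such a gap for the distribution-free learners of definition 2.

## 4 Learning without information on the weight

From now on we write
$$P=\mu_f,\qquad U=\frac{\mu+\mu_f}2,\qquad p=\frac{1+\mu(f)}2,\qquad N=U-pP .$$
The number $p\in[1/2,1]$ is the weight of $f$ under $U$. The measure $N$ is half the restriction of $\mu$ to $\bar f$, and has mass $1-p$. A similar mixture appears in the proof of proposition 2 of [Den98].

Let $L$ be an $(\epsilon/16,q,\tau)$-learner. Decreasing $\tau$ if necessary, we assume $\tau\le\epsilon/16$.

For a guess $\ell\in[1/2,1]$, the procedure $Run(\ell)$ executes $L$. It answers each query $\chi$ with an estimate of
$$A_\ell(\chi)=\tfrac12\mu(\chi^0)-(\ell-\tfrac12)P(\chi^0)+\ell P(\chi^1)=N(\chi^0)+(p-\ell)P(\chi^0)+\ell P(\chi^1).\tag{1}$$
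The coefficients in the first expression have absolute values summing to $2\ell\le2$. Three queries of tolerance $\tau/4$ therefore give $A_\ell(\chi)$ within $\tau/2$. If $L$ is about to violate one of its bounds $q$, $\tau$, $T$, we stop it and return the empty hypothesis. The **trace** of the run consists of $\mathbf 1$ and the functions $\chi^0$ for the queries $\chi$ that were answered.

When $\ell<p$, formula (1) presents the positive mass $(p-\ell)P$ as if it were negative. This is harmless if some truly negative mass has the same statistics.

**Definition 3.** *Let $\Phi$ be a set of Boolean functions. A number $\beta\ge0$ is **$(\Phi,\sigma)$-imitable** if there is a measure $M$ supported on $\bar f$ such that $|M(\varphi)-\beta P(\varphi)|\le\sigma$ for every $\varphi\in\Phi$.*

Every $\beta\le\sigma$ is imitable, with $M=0$. If $\beta$ is imitable, then so is every $\beta'\in[0,\beta]$, by scaling $M$.

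Following [DGL05], we compare hypotheses through the score $e(h)=\mu(h)+2P(\bar h)$. It satisfies
$$e(h)-\mu(f)=\mu(h\setminus f)+(2-\mu(f))P(\bar h)\ \ge\ \mu(f\Delta h).\tag{2}$$
We call $h$ **good** if $e(h)\le\mu(f)+10\epsilon/16$.

**Lemma 2.** *Let $\Phi$ be the trace of an execution of $Run(\ell)$ with $\ell\le p$. If $p-\ell$ is $(\Phi,\tau/4)$-imitable, then this execution returns a good hypothesis.*

*Proof.* Let $M$ be as in definition 3, and put $c=p-M(\mathbf 1)$. Since $\mathbf 1\in\Phi$, we have $|c-\ell|\le\tau/4$, and so $c\ge1/4$. Therefore
$$\nu=N+M+cP$$
is a probability distribution.

For the target $f$ under $\nu$, a query $\chi$ has value $N(\chi^0)+M(\chi^0)+cP(\chi^1)$. For each answered query, this is within $\tau/4+\tau/4$ of $A_\ell(\chi)$, and hence within $\tau$ of the answer. All the answers were thus valid for $(f,\nu)$.

The distribution $\nu$ depends on the execution. This does not matter, because $L$ is correct for every distribution and every sequence of valid answers. So $L$ was not stopped, and its output $h$ satisfies
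$$N(h)+cP(\bar h)\le\nu(f\Delta h)\le\epsilon/16 .$$
It follows that $\mu(h\setminus f)=2N(h)\le2\epsilon/16$ and $P(\bar h)\le4\epsilon/16$. The equality in (2) shows that $h$ is good. □

**Lemma 3.** *From a list containing a good hypothesis, we can select $h$ with $\mu(f\Delta h)\le\epsilon$, using two queries of tolerance $\epsilon/16$ per hypothesis.*

*Proof.* Estimate each score within $3\epsilon/16$, and take the hypothesis with the smallest estimate. Its score is at most $\mu(f)+10\epsilon/16+6\epsilon/16$. Apply (2). □

**Proposition 2.** *The learner $L$ yields a positive $(\epsilon,O(q/\tau),\tau/4)$-learner with running time polynomial in $n$, $T$ and $1/\tau$. Consequently*
$$POSQ=Q .$$

*Proof.* Execute $Run(\ell)$ for every $\ell=1/2+j\tau/4\le1$, where $j$ is a nonnegative integer. One of these guesses satisfies $0\le p-\ell\le\tau/4$. Lemmas 2 and 3 give the learner, and hence $Q\subseteq POSQ$. The inclusion $POSQ\subseteq Q$ is part of proposition 2 of [Den98]. □

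For the guess used in this proof, the answers are valid for $(f,U)$ whatever the queries are. So proposition 2 also holds for randomized learners, with the same probability of success.

## 5 Learning with logarithmically many guesses

**Theorem 1.** *Let $L$ be an $(\epsilon/16,q,\tau)$-learner for $\mathcal C$, with $\tau\le\epsilon/16$ and running time $T$. Then $\mathcal C$ has a positive*
$$\big(\epsilon,\ O(q^2\log^5(q/\tau)),\ \tau/160\big)\text{-learner.}$$
*It receives no information on the weight of the target. It runs $L$ only $O(\log(1/\tau))$ times and outputs one of the hypotheses obtained. Its running time is polynomial in $n$, $T$ and $\log(1/\tau)$.*

The proof uses a test whose construction we postpone to the end of the section.

**Lemma 4.** *There is an algorithm $Test(\Phi,\theta,\delta,\sigma)$ that takes a set $\Phi$ of $m\ge1$ Boolean circuits and rationals $\theta\in[1/2,1]$ and $\delta,\sigma\in(0,1/4]$. It outputs "lower" or "pass", with these guarantees.*

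1. *If it outputs "lower", then $p<\theta$.*
2. *If it outputs "pass" and $\delta\le\theta-p\le2\delta$, then $\theta-p$ is $(\Phi,\sigma)$-imitable.*

*It asks $O(m^2\log^4(m/\sigma))$ positive and unlabeled queries of tolerance $\sigma/40$, and runs in time polynomial in the length of its input.*

*Proof of theorem 1.* We use the following algorithm.

> **Learning by ternary search**
> **Input:** $\epsilon,n$
> **Begin**
> &emsp;$\ell\leftarrow1/2$, $\delta\leftarrow1/6$, $H\leftarrow\emptyset$
> &emsp;**Loop**
> &emsp;&emsp;execute $Run(\ell)$, add its hypothesis to $H$, and let $\Phi$ be its trace
> &emsp;&emsp;**If** $3\delta\le\tau/4$ **then ExitLoop**
> &emsp;&emsp;**If** $Test(\Phi,\ell+2\delta,\delta,\tau/4)$ outputs "pass" **then** $\ell\leftarrow\ell+\delta$
> &emsp;&emsp;$\delta\leftarrow2\delta/3$
> &emsp;**EndLoop**
> &emsp;select $h\in H$ by lemma 3
> **End**
> **Output:** $h$

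The interval $I=[\ell,\ell+3\delta]$ starts as $[1/2,1]$, so it initially contains $p$. The outcome "lower" removes its right third, and "pass" removes its left third. We show that $H$ contains a good hypothesis.

If $p$ is still in $I$ at the end, then $0\le p-\ell\le\tau/4$. By lemma 2 the last run is good.

Otherwise, consider the round in which $p$ leaves $I$. Let $\ell,\delta$ be the values at the start of that round, and let $\theta=\ell+2\delta$. By point 1 of lemma 4, "lower" never removes $p$. So the outcome was "pass", and $\ell\le p<\ell+\delta$. This gives
$$0\le p-\ell<\delta<\theta-p\le2\delta .$$
By point 2, $\theta-p$ is $(\Phi,\tau/4)$-imitable for the trace $\Phi$ of that round. The smaller number $p-\ell$ is then imitable too. By lemma 2 the run of that round is good.

Lemma 3 now gives $\mu(f\Delta h)\le\epsilon$. There are $O(\log(1/\tau))$ rounds, each trace has at most $q+1$ members, and $\ell$ and $\delta$ are rationals of length $O(\log(1/\tau))$. The bounds follow from lemma 4. □

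Taking the better of proposition 2 and theorem 1, tolerance $\Omega(\tau)$ is always achieved with
$$O\big(q\cdot\min\{1/\tau,\ q\log^5(q/\tau)\}\big)$$
queries. Theorem 1 also preserves polynomial time when $\tau$ is superpolynomially small, as long as $\log(1/\tau)$ is polynomial. A grid cannot do this.

Next we show that the weight estimator assumed in [Den98] always exists, and that a weak learner is enough to build it.

**Theorem 2.** *Let $L_0$ be a $(1/2-\tau_0,q_0,\tau_0)$-learner for $\mathcal C$ with running time $T_0$, and let $0<\alpha<1$. Then $\mu(f)$ can be estimated within $\alpha$ with one run of $L_0$ and $O(q_0^2\log^5(q_0/(\tau_0\alpha)))$ positive and unlabeled queries of tolerance $\tau_0\alpha/960$. The running time is polynomial in $n$, $T_0$ and $\log(1/(\tau_0\alpha))$.*

*Proof.* Run $L_0$, stopping it as before if it is about to violate its bounds. Answer each query $\chi$ with $(P(\chi^0)+P(\chi^1))/2$, estimated within $\tau_0/2$. Let $h$ be the hypothesis returned. Let $\Phi$ consist of $\mathbf 1$, $h$ and the functions $\chi^0$.

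We claim that $1$ is not $(\Phi,\tau_0/4)$-imitable. Suppose that $M$ imitates it. Then $c=1-M(\mathbf 1)/2$ is within $\tau_0/8$ of $1/2$, and $\nu=M/2+cP$ is a distribution. Under $(f,\nu)$ the value of $\chi$ is $M(\chi^0)/2+cP(\chi^1)$. For each answered query this is within $\tau_0/4$ of $(P(\chi^0)+P(\chi^1))/2$. So all the answers were valid, and $\nu(f\Delta h)\le1/2-\tau_0$. On the other hand,
$$\nu(f\Delta h)=\tfrac12M(h)+cP(\bar h)\ge\tfrac12P(h)+\tfrac12P(\bar h)-\tfrac{\tau_0}4=\tfrac12-\tfrac{\tau_0}4 .$$
This contradiction proves the claim. By scaling, no $\beta\ge\delta$ is $(\Phi,\delta\tau_0/4)$-imitable.

Now perform the ternary search with this fixed $\Phi$ and with no further runs. Use $Test(\Phi,\ell+2\delta,\delta,\delta\tau_0/4)$, and stop when $3\delta\le\alpha/2$. As in the proof of theorem 1, $p$ could leave $I$ only if some $\beta\ge\delta$ were $(\Phi,\delta\tau_0/4)$-imitable. So $p$ stays in $I$, and at the end $2\ell-1$ is within $\alpha$ of $\mu(f)=2p-1$. There are $O(\log(2/\alpha))$ tests, each with $\delta>\alpha/6$. Lemma 4 gives the bounds. □

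If we accept a factor $\Theta(\tau_0)$ in the tolerance, the overhead becomes additive.

**Corollary 1.** *Given $L_0$ as above, one run of any $(\epsilon,q,\tau)$-learner for $\mathcal C$ yields a positive learner with error $\epsilon$, tolerance $\Omega(\tau_0\tau)$ and $3q+O(q_0^2\log^5(q_0/(\tau_0\tau)))$ queries. The parameters $q_0$ and $\tau_0$ do not depend on $\epsilon$.*

*Proof.* Theorem 2 gives $w\in[0,1]$ within $\tau/4$ of $\mu(f)$. As in [Den98], answer $\chi$ with $\mu(\chi^0)+w(P(\chi^1)-P(\chi^0))$, evaluated by three queries of tolerance $\tau/4$. This expression is the value of $\chi$ when $w=\mu(f)$, so the total error is at most $\tau$. □

Aslam and Decatur ([AD98]) proved by boosting that every class in $Q$ has a polynomial-time learner, with hypotheses not necessarily in the class, whose tolerance is inverse polynomial and whose number of queries is polynomial in $n$, $size(f)$ and $\log(1/\epsilon)$. The grid would multiply this number by $\Omega(1/\epsilon)$. Theorem 1 gives the following instead.

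**Corollary 2.** *If hypotheses outside the class are allowed, every class in $Q$ has a polynomial-time positive learner with inverse polynomial tolerance and a number of queries polynomial in $n$, $size(f)$ and $\log(1/\epsilon)$.*

It remains to construct the test. Put
$$\eta=\sigma/10,\qquad D=\lceil\log_{4/3}(1/\eta)\rceil,\qquad d=mD,\qquad g(t)=\frac{4\delta}{4\delta+1-t}\quad(0\le t\le1).$$
Note that $0<g\le1$. For a function $s:X_n\to[0,1]$, for $\varphi\in\Phi$ and for $k\ge1$, define
$$z_{\varphi,k}(s)=\sum_x\varphi(x)\,g(s(x))^k\,\big(\theta P(x)-s(x)U(x)\big).$$
This equals $\theta P(\varphi\,g(s)^k)-U(\varphi\,g(s)^ks)$, so it lies in $[-1,1]$. If $s$ is rational-valued and efficiently computable, lemma 1 estimates it within $\eta$. Let $z(s)\in\mathbb R^d$ be the vector of these numbers for $k\le D$.

For a rational $v\in\mathbb R^d$ with $\|v\|_1\le1$, put
$$G_x(t)=\sum_{\varphi\in\Phi,\ k\le D}v_{\varphi,k}\,\varphi(x)\,g(t)^k ,$$
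and define $s_v(x)$ by three cases.

- (a) If $G_x(0)\le0$, then $s_v(x)=0$.
- (b) If $G_x(0)>0$ and $G_x(1)\ge0$, then $s_v(x)=1$.
- (c) If $G_x(0)>0>G_x(1)$, then $s_v(x)$ is a point $t$ with $|G_x(t)|\le\eta$, found by bisection.

Since $g'=g^2/(4\delta)$, we have $|G_x'|\le D/(4\delta)$. The bisection thus takes $O(\log(D/(\delta\eta)))$ steps, and $s_v$ is computable in polynomial time.

> **Test**
> **Input:** $\Phi,\theta,\delta,\sigma$
> **Begin**
> &emsp;start the cutting plane algorithm in dimension $d$ with $\rho=\eta/d$
> &emsp;**For** each point $v$ that it submits
> &emsp;&emsp;**If** $\|v\|_1>1$ **then** give it the constraint $\langle\,\cdot\,,\mathrm{sign}(v)\rangle\le1$
> &emsp;&emsp;**else**
> &emsp;&emsp;&emsp;compute $\hat z\in[-1,1]^d$ with $\|\hat z-z(s_v)\|_\infty\le\eta$
> &emsp;&emsp;&emsp;**If** $\langle v,\hat z\rangle\ge3\eta$ **then** halt with output "lower"
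> &emsp;&emsp;&emsp;**If** $\hat z=0$ **then** halt with output "pass"
> &emsp;&emsp;&emsp;give it the constraint $\langle\,\cdot\,,\hat z\rangle\ge3\eta$
> &emsp;**EndFor**
> **End**
> **Output:** "pass"

We analyse the two outcomes in turn.

**Lemma 5.** *If $\theta\le p$ and $\|v\|_1\le1$, then $\langle v,z(s_v)\rangle\le\eta$.*

*Proof.* We have $0\le\theta P(x)\le pP(x)\le U(x)$ for every $x$, and
$$\langle v,z(s_v)\rangle=\sum_xG_x(s_v(x))\,\big(\theta P(x)-s_v(x)U(x)\big).$$
In case (a), the first factor is nonpositive and the second is nonnegative. In case (b), the first is nonnegative and the second is nonpositive. In case (c), their absolute values are at most $\eta$ and $U(x)$. Every term is thus at most $\eta U(x)$. □

**Lemma 6.** *If the test outputs "pass", there are functions $s_1,\dots,s_r:X_n\to[0,1]$ and nonnegative $\lambda_1,\dots,\lambda_r$ of sum $1$ such that $\|\sum_j\lambda_jz(s_j)\|_\infty\le9\eta$.*

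*Proof.* If some estimate $\hat z$ is zero, the corresponding $s_v$ alone suffices. Otherwise, let $s_1,\dots,s_r$ be the functions used by the test, let $\hat z_1,\dots,\hat z_r$ be their estimates, and put
$$W=\{v:\ \|v\|_1\le1\text{ and }\langle v,\hat z_j\rangle\ge3\eta\text{ for all }j\}.$$
Each constraint given to the cutting plane algorithm holds on $W$ and fails at the submitted point. The whole execution is therefore an execution with a separation oracle for $W$, in which no point of $W$ was submitted. So $W$ contains no ball of radius $\rho$. In particular $r\ge1$.

Suppose that some $v$ with $\|v\|_1\le1$ satisfies $\langle v,\hat z_j\rangle>8\eta$ for all $j$. If $\|w\|_2\le\rho$, then $\|w\|_1\le\eta$. Hence $\|v/2+w\|_1\le1$ and $\langle v/2+w,\hat z_j\rangle\ge4\eta-\eta$ for all $j$. This places a ball of radius $\rho$ in $W$, which is impossible. By the minimax theorem,
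$$\min_\lambda\Big\|\sum_j\lambda_j\hat z_j\Big\|_\infty=\max_{\|v\|_1\le1}\min_j\,\langle v,\hat z_j\rangle\le8\eta ,$$
where $\lambda$ ranges over probability vectors. Replacing each $\hat z_j$ by $z(s_j)$ adds at most $\eta$. □

The next identity turns small values of $z$ into a measure on the negative examples. That measure depends on the unknown $p$, but the algorithm never has to compute it.

**Lemma 7.** *Suppose that $\beta=\theta-p$ lies in $[\delta,2\delta]$, and put $a=\beta/(4\delta p)$. Then $a\in[1/4,1]$. For every $s:X_n\to[0,1]$, the formula*
$$M_s(x)=\frac{\beta\,s(x)}{\theta-p\,s(x)}\,N(x)$$
*defines a measure supported on $\bar f$, and for every $\varphi\in\Phi$,*
$$\beta P(\varphi)-M_s(\varphi)=\sum_{k\ge1}a(1-a)^{k-1}z_{\varphi,k}(s).$$

*Proof.* The bounds on $a$ follow from $p\in[1/2,1]$. Since $\theta-ps(x)\ge\beta>0$, the function $M_s$ is nonnegative. It vanishes on $f$ because $N$ does.

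Substituting $N=U-pP$, we get at every point
$$\beta P-M_s=\frac{\beta}{\theta-ps}\Big((\theta-ps)P-s(U-pP)\Big)=\frac{\beta}{\theta-ps}\,(\theta P-sU).$$
For $t\in[0,1]$, a geometric series gives
$$\sum_{k\ge1}a(1-a)^{k-1}g(t)^k=\frac{a\,g(t)}{1-(1-a)g(t)}=\frac{4\delta a}{4\delta a+1-t}=\frac{\beta}{\theta-pt}.$$
Insert this with $t=s(x)$ into the previous identity, multiply by $\varphi(x)$, and sum over $x$. □

*Proof of lemma 4.* If $\theta\le p$, lemma 5 gives $\langle v,\hat z\rangle\le2\eta$ at every step. So the test cannot output "lower". This proves point 1.

For point 2, take $s_j$ and $\lambda_j$ from lemma 6. The measure $M=\sum_j\lambda_jM_{s_j}$ is supported on $\bar f$. The number $a$ of lemma 7 is the same for all $j$, so
$$|\beta P(\varphi)-M(\varphi)|\le\sum_{k\ge1}a(1-a)^{k-1}\Big|\sum_j\lambda_jz_{\varphi,k}(s_j)\Big| .$$
The terms with $k\le D$ contribute at most $9\eta$. The others contribute at most $(1-a)^D\le(3/4)^D\le\eta$. The total is at most $\sigma$, so $\beta=\theta-p$ is $(\Phi,\sigma)$-imitable.

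Finally, the cutting plane algorithm submits $O(d\log(d/\eta))$ points. By lemma 1, each costs $O(d\log(1/\eta))$ queries of tolerance $\eta/4=\sigma/40$. Since $d=O(m\log(1/\sigma))$, the total is $O(m^2\log^4(m/\sigma))$. Every step takes polynomial time. □

## 6 Conclusion

In distribution-free learning from statistical queries, positive and unlabeled statistics can always replace labeled ones. No knowledge of the weight is required, the hypothesis class is preserved, and the tolerance decreases only by a constant factor. The number of runs of the learner is logarithmic in $1/\tau$. These gains come from the freedom to reweight the data, and section 3 shows that they disappear without it.

Two questions remain. Theorem 1 asks fewer queries than proposition 2 when $q$ is smaller than $1/\tau$ up to logarithmic factors, and we do not know whether its $q^2$ can be replaced by $q$. We also do not know whether it extends, as proposition 2 does, to randomized learners that may fail.
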